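# Small Trades for Regional Water Quality Management: An Exact Cost Bound for the Unbranched Estuary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This report asks how many polluters must be able to join in one trade if a market in discharge licenses is to come near least cost. We use the steady state, linear, finite section model of dissolved oxygen. Treatment costs are convex, and each polluter divides its effluent in fixed proportions among at most $d$ outfalls. On an unbranched estuary, the worst ratio to least cost of a plan that no trade among $k$ or fewer polluters can improve is exactly

$$2d-1+\frac{1}{\lfloor (k-1)/2d\rfloor},$$

and it is infinite when $k\le 2d$. With single outfalls, two-party trades therefore guarantee nothing, three-party trades guarantee a factor of 2, and five-party trades a factor of 3/2. These factors do not depend on the number of polluters or water quality goals. For single outfalls on a branched estuary with $\ell$ ends and $k\ge 18\ell$, the worst relative excess cost is of order $\ell/k$.

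## TABLE OF CONTENTS

Conclusions and Recommendations
Section I. Introduction
Section II. Mathematical Development\*
Section III. Derivation of the Cost Bound
Section IV. Construction of the Worst Case\*
Section V. Branched Estuaries\*
Section VI. A Small Scale Problem
Section VII. Application to the Delaware Estuary
Section VIII. Economic Considerations
Appendix A (Nomenclature)
Appendix B (References)

\* Mainly mathematical.

## CONCLUSIONS AND RECOMMENDATIONS

Consider an unbranched estuary with convex costs and one outfall per polluter. An authority that approves only two-party trades has no guarantee on total cost. If it approves trades among $2q+1$ parties, and profitable trades continue until none remains, the excess over least cost is at most the fraction $1/q$. The bound is sharp, and one more party does not improve it.

By-pass piping changes this conclusion. If polluters may split their effluent between two outfalls in fixed proportions, the worst ratio exceeds 3 for every limit on the size of a trade. If the split is itself a decision, or if treatment has economies of scale, there is no finite bound.

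We recommend that a license system admit trades among at least three parties, and that piping and regional plants remain matters for central planning. The exact constant for a branched estuary is left open.

## I. INTRODUCTION

A regional authority can obtain a least cost treatment plan by solving a mathematical program, provided that it knows the costs. It can instead issue discharge licenses and let the polluters, who do know the costs, trade them. Graves, Whinston and Hatfield [1] solved the program for the Delaware Estuary. In their closing section they proposed saleable licenses, expecting that successive sales would carry the use of the stream to those who value it most.

Every sale has to respect the dissolved oxygen (DO) goal of every section, and a single seller seldom offsets a buyer economically in all sections at once. Several parties may have to act together. Large negotiations are costly, so we ask what is lost when only a few polluters can change their treatment at one time.

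Montgomery [2] proved that a competitive market with a separate license for each receptor attains least cost. Krupnick, Oates and Van De Verg [3] proposed approving any trade that violates no standard, which is the rule studied here. Atkinson and Tietenberg [4] found by simulation that sequential bilateral trades can forgo much of the possible saving. Hung and Shaw [5] obtained least cost from bilateral trades on a one-way river whose transfer coefficients multiply from zone to zone. The coefficients of a DO model, with its oxygen sag, do not have that form.

In general equilibrium theory, Goldman and Starr [6] give conditions under which optimality for small groups implies Pareto optimality. For separable convex costs and $m$ linear constraints, the theory of elementary vectors [7] shows that trades among $m+1$ parties suffice. That number grows as the estuary is divided more finely. We have found no earlier cost guarantee for DO trading with a trade size independent of $m$.

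Our guarantee rests on the fact that every minor of the transfer matrix of Thomann's model [8] is non-negative. Any reallocation then splits into chains in which buyers and sellers alternate along the estuary. Each chain can be cut into short trades by duplicating the seller at each cut.

Three ingredients are borrowed. The Oscillation Lemma below is a form of the inequalities for partial Laplace expansions due to Gantmacher and Krein [9] and extended by Fallat and Vishwakarma [10]; we include a short proof. Averaging over the positions of the cuts is the shifting device of Hochbaum and Maass [11]. Graphs without short cycles are a familiar source of bad cases for local search, as in Hurkens and Schrijver [12].

A reader concerned mainly with applications may begin with the statements in Section III.

## II. MATHEMATICAL DEVELOPMENT

A matrix is *totally non-negative* (TN) if all its minors are non-negative. Products, submatrices and block diagonal combinations of TN matrices are TN. The property also survives scaling a column by a positive number, repeating a column next to itself, adjoining $(1,0,\dots,0)$ as a first row or column, and adjoining $(0,\dots,0,1)$ as a last one.

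We use the Loewner–Whitney theorem [13, Chapter 2]: every non-singular TN matrix is a product of positive diagonal matrices and *elementary* matrices $I+t\,e_ae_b^T$ with $t\ge0$ and $|a-b|=1$. All these factors are TN.

For a vector $u$, write $u=u^+-u^-$ for its positive and negative parts. We say that $g$ *conforms* to $z$ if each non-zero entry of $g$ has the sign of the corresponding entry of $z$.

### Oscillation Lemma

*Let $M$ be a non-singular TN matrix of order $r$, and let $g=M^{-1}e_p$. Then $(-1)^{h-p}g_h\ge0$ for each $h$. Moreover, there are vectors $\pi_0,\dots,\pi_r\ge0$, with $\pi_0=\pi_r=0$, such that*

$$m_{ih}\,|g_h|=(\pi_{h-1})_i+(\pi_h)_i+\begin{cases}1&\text{if } i=h=p,\\0&\text{otherwise.}\end{cases}\tag{1}$$

**Proof:** The signs of $g$ follow from the cofactor formula. Let $P_h$ be the projection on the first $h$ coordinates, and put

$$\pi_h=(-1)^{h-p}\,(MP_h\,g-P_h\,e_p).$$

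Then $\pi_0=\pi_r=0$, and taking successive differences of $MP_hg$ gives (1).

We prove $\pi_h\ge0$ by induction on the number of Loewner–Whitney factors. For $M=I$ every $\pi_h$ vanishes. Let $M=M'F$, where $F$ is the last factor. Since $Fg=M'^{-1}e_p$, the vectors $\pi'_h$ belonging to $M'$ satisfy

$$\pi_h=\pi_h'+(-1)^{h-p}M'(FP_h-P_hF)\,g .$$

The commutator vanishes unless $F$ is elementary with $\{a,b\}=\{h,h+1\}$. In that case $(FP_h-P_hF)g$ is either $t\,g_he_{h+1}$ or $-t\,g_{h+1}e_h$. Both have the weak sign $(-1)^{h-p}$. Since $M'\ge0$, we obtain $\pi_h\ge\pi'_h\ge0$. ∎

Suppose that the non-zero entries of a vector $g$ alternate in sign, and let $Y$ be a set of its negative positions. Define $g[Y]$ by keeping the entries in $Y$ and the nearest non-zero entry on either side of each, where one exists. All other entries are replaced by zero.

### Chain Lemma

*Let $N$ be TN with $\nu$ columns. Every $z\in\mathbb R^\nu$ is a sum of at most $\nu$ vectors $g$, called chains, with the following properties.*

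1. *$g$ conforms to $z$, and $Ng$ conforms to $Nz$.*
2. *The non-zero entries of $g$ alternate in sign.*
3. *There are vectors $\gamma_o\ge0$, one for each negative position $o$ of $g$, such that for every set $Y$ of negative positions*

$$Ng[Y]\ \ge\ -\sum_{o\in Y}\gamma_o,\qquad\text{and}\qquad \sum_o\gamma_o=(Ng)^-.\tag{2}$$

**Proof:** The vectors with property 1 form a pointed polyhedral cone containing $z$. By Carathéodory's theorem, $z$ is a sum of at most $\nu$ extreme vectors of this cone. Let $g$ be one of them. Delete the columns where $g$ vanishes and number the remaining ones $1,\dots,r$.

Let $Z$ be the set of rows with $(Ng)_i=0$. These rows have rank $r-1$. Indeed, a small positive or negative multiple of any vector that they annihilate can be added to $g$ without leaving the cone, so that vector is proportional to $g$.

Fix a non-zero row $i$. We form a square matrix $M$ containing it.

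- If $i\notin Z$, take row $i$ and $r-1$ independent rows of $Z$, in their natural order.
- If $i\in Z$, take $r-1$ independent rows of $Z$ that include row $i$, in their natural order, and place $(1,0,\dots,0)$ above them.

In both cases $M$ is TN and non-singular, and $Mg$ is a non-zero multiple of a unit vector $e_p$. The Oscillation Lemma shows that the signs of $g$ alternate. (If there is no non-zero row, then $r=1$.)

After scaling, (1) gives non-negative numbers, depending on $i$, with

$$n_{ih}|g_h|=\pi_{h-1}+\pi_h+\gamma_{ih},\qquad \pi_0=\pi_r=0 .$$

If $i\in Z$, every $\gamma_{ih}$ is zero. Otherwise the only non-zero one is $\gamma_{ip}=|(Ng)_i|$, and $g_p$ has the sign of $(Ng)_i$. For a zero row, take all these numbers to be zero. The vectors $\gamma_o=(\gamma_{io})_i$ then satisfy the equation in (2).

In $(Ng[Y])_i$, a position $h\in Y$ contributes $-\pi_{h-1}-\pi_h-\gamma_{ih}$. Each of the two terms $\pi$ is either zero or is cancelled by the same term from the adjacent positive position. All remaining contributions are non-negative. This proves the inequality in (2). ∎

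### Decomposition Theorem

*Let $N$ be TN with $\nu=nd$ columns, allotted in any way to $n$ owners, $d$ to each. Let column $j$ of $H$ be the sum of the columns owned by $j$. Let $q\ge1$ be an integer and $\theta=2d-1+1/q$. For every $z\in\mathbb R^n$ there is a finite family of vectors $v$ such that:*

*(i) each $v$ conforms to $z$ and has at most $2dq+1$ non-zero entries;*

*(ii) $\sum_v v_j=z_j$ if $z_j<0$, and $\sum_v v_j\le\theta z_j$ if $z_j>0$;*

*(iii) $\sum_v (Hv)^-\le(Hz)^-$.*

*If $q\le\nu$, at most $2\nu^4$ vectors are needed.*

**Proof:** Let $\hat z$ assign to each column the entry $z_j$ of its owner, so that $N\hat z=Hz$. Call a column positive or negative according to its sign in $\hat z$. Call $(Nu)^-$ the *harm* of a vector $u$. Harm is subadditive and positively homogeneous. Split $\hat z$ into chains. By property 1, their harms add up to $(Hz)^-$.

*Step 1: Cutting the chains.* Number the negative positions of a chain $1,\dots,b$. Each interval of $q$ consecutive integers that meets $\{1,\dots,b\}$ cuts out a *window* $Y$; repeated windows are counted separately. A negative position lies in exactly $q$ windows, and a positive position is retained in $g[Y]$ for at most $q+1$ windows.

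Together with (2), this gives the first line of Table 1. The second line is the case $q=1$.

**TABLE 1. Totals over all chains**

| Family | Sum at a negative column | Sum at a positive column | Sum of harms |
|---|---|---|---|
| all $g[Y]$ | $q\hat z_o$ | $\le(q+1)\hat z_o$ | $\le q(Hz)^-$ |
| all $g[\{o\}]$ | $\hat z_o$ | $\le2\hat z_o$ | $\le(Hz)^-$ |

If $d=1$, the vectors $g[Y]/q$ already satisfy (i)–(iii). In general we must also make the columns of each owner move together.

*Step 2: Completing the windows.* For each negative column $o$, divide $[0,1)$ into intervals of lengths $g_o/\hat z_o$, one for each chain using $o$. For $\tau$ in the interval of $g$, put $f_o(\tau)=g[\{o\}]/|g_o|$. This vector has the entry $-1$ at $o$, and its other non-zero entries are positive and at most two in number. Also

$$|\hat z_o|\int_0^1 f_o(\tau)\,d\tau=\sum_g g[\{o\}],\tag{3}$$

and the same identity holds for the harms. Define

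$$u(g,Y,\tau)=g[Y]+\sum_{o\in Y}|g_o|\sum_{o'}f_{o'}(\tau),$$

where $o'$ runs over the other $d-1$ columns of the owner of $o$.

The vector $u$ conforms to $\hat z$, and it is constant on the columns of each negative owner. It involves at most $q$ negative owners and at most $q+1+2q(d-1)$ positive columns. It therefore involves at most $2dq+1$ owners.

Sum over $g$ and $Y$ and integrate over $\tau$. The weights $|g_o|$ attached to a given $o$ total $q|\hat z_o|$, and $\hat z_o=\hat z_{o'}$. By (3), the result is the first family of Table 1 plus $q(d-1)$ times the second. Consequently:

- at a negative column the total is $qd\,\hat z_o$;
- at a positive column it is at most $(q+1+2q(d-1))\hat z_o=q\theta\,\hat z_o$;
- the total harm is at most $qd\,(Hz)^-$.

*Step 3: Returning to the owners.* The intervals of Step 2 have a common refinement with at most $\nu^2$ cells. For each chain, window and cell, put

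$$v_j=\frac{\text{length of the cell}}{qd}\ \max\{u_o:\ o\text{ is owned by }j\}.$$

Statement (i) has been verified. For a negative owner the maximum is the common value of $u_o$. For a positive owner it is at most the sum of the $d$ values. This gives (ii).

Since $N\ge0$, replacing entries by their maximum cannot increase harm. This gives (iii).

Finally, there are at most $\nu$ chains, and each has at most $2\nu$ windows when $q\le\nu$. ∎

## III. DERIVATION OF THE COST BOUND

Divide the estuary into $m$ sections. In the steady state, a vector $w$ of loads of biochemical oxygen demand (BOD) produces the concentrations $M_1^{-1}w$. The resulting DO deficits are $Aw$, where

$$A=M_2^{-1}R\,M_1^{-1}.\tag{4}$$

Here $R$ is a positive diagonal matrix describing deoxygenation. The material balance matrices $M_1$ and $M_2$ have non-zero off-diagonal entries only between adjacent sections.

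We assume throughout that these off-diagonal entries are non-positive and that all column sums are positive. The first condition says that material is transported into a section from its neighbors. The second expresses loss by decay or reaeration. Flows, volumes and rates may otherwise vary freely. On an unbranched estuary both matrices are tridiagonal.

### Transfer Lemma

*On an unbranched estuary, $M_1^{-1}$, $M_2^{-1}$ and $A$ are TN.*

**Proof:** This is classical [9]. Gaussian elimination preserves the sign pattern and the positivity of the column sums, so all pivots are positive. Each $M_i$ is thus a product of a positive diagonal matrix and inverses of elementary matrices. Its inverse is TN, and hence so is (4). ∎

Polluter $j$ chooses a treatment level $x_j\in[0,U_j]$. Its cost $K_j(x_j)$ is continuous, non-negative, non-decreasing and convex. It has at most $d$ outfalls, and each unit of $x_j$ withholds a fixed load $\omega_o>0$ from outfall $o$.

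Let column $j$ of $H$ be the sum, over these outfalls, of $\omega_o$ times the column of $A$ for the section containing $o$. The authority's problem is

$$K^*=\min\Big\{K(x)=\sum_{j=1}^nK_j(x_j)\ :\ Hx\ge c,\ \ 0\le x\le U\Big\}.\tag{5}$$

A section without a goal has $c_i=0$. For $d=1$ this is the problem of treatment at the polluter in [1].

A *$k$-party trade* is a move between feasible plans that changes at most $k$ of the $x_j$. Those who treat less are *buyers*, and those who treat more are *sellers*. A trade is *profitable* if it lowers $K$, in which case side payments can benefit every party. A feasible plan is *$k$-stable* if it admits no profitable $k$-party trade. Put

$$q=\Big\lfloor\frac{k-1}{2d}\Big\rfloor,\qquad \theta=2d-1+\frac1q .\tag{6}$$

### Trading Theorem

*Suppose that the estuary is unbranched and $k>2d$.*

*(a) Every $k$-stable plan satisfies $K(x)\le\theta K^*$.*

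*(b) If a most profitable $k$-party trade is made at each step, starting from any feasible plan $x^0$, then*

$$K(x^t)\le\theta K^*+\Big(1-\frac1{2\theta(nd)^4}\Big)^tK(x^0).$$

**Proof:** Split outfalls if necessary so that every polluter has exactly $d$. List them in their order along the estuary. Their scaled columns form a TN matrix $N$ by the Transfer Lemma.

Let $x$ and $y$ be feasible, and apply the Decomposition Theorem to $z=y-x$. For each vector $v$, the numbers $s_j=v_j/(\theta z_j)$ lie in $[0,1]$, where we take $s_j=0$ if $z_j=0$. Thus $x+v/\theta$ respects the bounds in (5). By (iii),

$$H(x+v/\theta)\ge Hx-(Hz)^-=\min(Hx,Hy)\ge c .$$

So each $v/\theta$ is a $k$-party trade that can be made from $x$ on its own.

Let $S$ be the total cost saved by the buyers in passing from $x$ to $y$, and let $E$ be the total extra cost of the sellers. By convexity,

$$K_j(x_j+s_jz_j)-K_j(x_j)\le s_j\big(K_j(y_j)-K_j(x_j)\big).$$

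By (ii), the $s_j$ sum over the family to $1/\theta$ for a buyer and to at most 1 for a seller. Therefore

$$\sum_v\big[K(x)-K(x+v/\theta)\big]\ \ge\ \frac{S-\theta E}{\theta}\ \ge\ \frac{K(x)-\theta K(y)}{\theta}.\tag{7}$$

The last step uses $K(x)-K(y)=S-E$ and $E\le K(y)$.

Take $y$ optimal. If $x$ is $k$-stable, the left side of (7) is non-positive, which proves (a).

For (b), we may suppose $k<n$, since otherwise one trade reaches the optimum. Then (7) has at most $2(nd)^4$ terms. Whenever $K(x)-\theta K^*$ is positive, some trade removes at least the fraction $1/(2\theta(nd)^4)$ of it. Since the cost never increases, (b) follows. ∎

The bound is sharp even when the hydraulics are fixed in advance. Call an estuary *uniform* if $R$ is a multiple of the identity and each $M_i$ has constant subdiagonal $-\alpha$, diagonal $\delta_i$ and superdiagonal $-\beta$, where $\alpha,\beta>0$ and $\delta_i>\alpha+\beta$.

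### Sharpness Theorem

*Fix $k$, $d$ and the coefficients of a uniform unbranched estuary. Let its length, the polluters, the goals and the linear costs vary. The supremum of $K(x)/K^*$ over $k$-stable plans is $\theta$ if $k>2d$, and is infinite if $k\le2d$.*

## IV. CONSTRUCTION OF THE WORST CASE

We first build the examples on graphs and then place them in an estuary.

Let $\Gamma$ be a bipartite graph joining buyers to sellers, with no isolated vertices. Let $H_0$ be its incidence matrix, with a row for each edge. Write $\Gamma(X)$ for the set of sellers adjacent to a set $X$ of buyers.

### Graph Lemma

*Give each buyer a value $\sigma_b>0$, and suppose that*

$$\sum_{b\in X}\sigma_b\le|\Gamma(X)|\qquad\text{whenever}\qquad|X|+|\Gamma(X)|\le k.\tag{8}$$

*Let $0<\eta<1$. Suppose that certain rows of $H$, after multiplication by positive constants, are sufficiently close to the rows of $H_0$. Then there are goals, linear costs and a $k$-stable plan $x$ with*

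$$K(x)\ \ge\ \frac{1-\eta}{1+\eta}\cdot\frac{\sum_b\sigma_b}{\text{number of sellers}}\cdot K^*.$$

**Proof:** Give each buyer the unit cost $(1-\eta)\sigma_b$ and set $x_b=U_b=1$. Give each seller the unit cost 1 and set $x_s=0$, $U_s=2$. Put $c=Hx$ in the chosen rows and $c=0$ elsewhere.

A trade $z\ne0$ from $x$ has $z_b\le0$ and $z_s\ge0$. Suppose first that $H_0z\ge0$, so that $z_s\ge|z_b|$ along every edge. For $t>0$, every neighbor of the set $X_t=\{b:|z_b|>t\}$ has $z_s>t$. If $z$ has at most $k$ non-zero entries, (8) applies to $X_t$. Integration over $t$ gives

$$\sum_b\sigma_b|z_b|\le\sum_s z_s .$$

The trade therefore strictly increases cost.

Now consider the unit vectors $z$ that have these signs, have at most $k$ non-zero entries, and do not increase cost. They form a compact set, on which $\min_i(H_0z)_i<0$. This inequality persists for all matrices near $H_0$, so $x$ is $k$-stable.

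The plan $y_b=0$, $y_s=1+\eta$ has $(H_0(y-x))_i=\eta$ in every row. It is feasible for all matrices near $H_0$, and comparison of $K(x)$ with $K(y)$ proves the lemma. ∎

### Proof of the Sharpness Theorem

The upper bound is the Trading Theorem. We construct the lower bound.

*The graph.* There are arbitrarily large connected $2d$-regular bipartite graphs with no cycle of length $k$ or less. For $d=1$, take a long even cycle. For $d>1$, take a component of the bipartite double cover of a regular graph of sufficiently large girth, which exists by the theorem of Erdős and Sachs [14].

Let such a graph have $p$ buyers and $p$ sellers. Follow an Euler circuit $j_0,j_1,\dots,j_{2dp}$ starting at a seller, and replace its last term by a new seller. The resulting walk traverses each edge of a graph $\Gamma$ once and visits each vertex at most $d$ times. In $\Gamma$ there are $p+1$ sellers, every buyer has degree $2d$, and there is no cycle of length $k$ or less.

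If $X$ is non-empty and $|X|+|\Gamma(X)|\le k$, the $2d|X|$ edges at $X$ form a forest. Hence

$$2d|X|+1\le|X|+|\Gamma(X)|\le k .$$

It follows that $|X|\le q$ and $|\Gamma(X)|\ge(2d-1)|X|+1\ge\theta|X|$. So (8) holds with $\sigma_b=\theta$. If $k\le2d$, no such $X$ exists, and (8) holds for arbitrarily large values $\sigma_b$.

*The estuary.* For an integer $L$, give polluter $j_t$ an outfall in section $2tL$. Assign the edge $j_{t-1}j_t$ to section $(2t-1)L$. Extend the estuary far beyond these sections in both directions.

Put $\kappa=\sqrt{\alpha/\beta}$. Conjugation by $\operatorname{diag}(\kappa^s)$ makes each $M_i$ symmetric, with off-diagonal entries $-\sqrt{\alpha\beta}$. As both ends recede, the Neumann series shows that the entries of its inverse increase to those for the infinite line. These are a constant times $\rho_i^{|s-s'|}$, with $0<\rho_i<1$. Consequently

$$a_{ss'}\longrightarrow \text{const}\cdot\kappa^{s-s'}\varphi(|s-s'|),\qquad \varphi(t)=\sum_{h\in\mathbb Z}\rho_2^{|t-h|}\rho_1^{|h|}.$$

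With $\rho=\max(\rho_1,\rho_2)$ we have $\rho^t\le\varphi(t)\le(t+C)\rho^t$ for a constant $C$.

Give an outfall in section $s'$ the weight $\omega=\kappa^{s'}$, and divide row $s$ by $\text{const}\cdot\kappa^s\varphi(L)$. In the limit, the row assigned to an edge receives 1 from each of the two adjacent outfalls. Every other outfall is at distance at least $3L$, so its contribution tends to zero as $L\to\infty$.

The chosen rows therefore approach $H_0$. Apply the Graph Lemma, and let $\eta\to0$ and $p\to\infty$. ∎

## V. BRANCHED ESTUARIES

Now let the sections form a tree with $\ell\ge2$ ends. We keep (4) and its sign conditions, and we take $d=1$.

### Branching Theorem

*(a) If $q\ge1$ is an integer and $k\ge(6\ell-11)(2q+1)$, every $k$-stable plan satisfies $K(x)\le(1+1/q)K^*$.*

*(b) Over all estuaries with $\ell$ ends, the supremum of $K(x)/K^*$ for $k$-stable plans is infinite if $k\le\ell$, and is at least $1+\ell/(4k)$ if $k>\ell$.*

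In particular, for $k\ge18\ell$ the worst relative excess lies between $\ell/(4k)$ and $30\ell/k$.

**Proof of (a):** Root the tree at an end. Cut every edge from a junction, meaning a section with at least three neighbors, to one of its children. The tree falls into paths, which we call *reaches*.

Call a section on a cut edge a *gate*. Every gate is an end of its reach. The sum of (degree $-\,2$) over the junctions is $\ell-2$. There are therefore at most $\ell-2$ junctions, at most $2(\ell-2)$ cut edges, and at most $3(\ell-2)$ gates.

*Step 1: The response of one reach.* Write $G_1=M_1^{-1}$ and $G_2=M_2^{-1}$. For either inverse $G$ and any section $a$, the Schur complement identity gives

$$G(i,j)=\frac{G(i,a)\,G(a,j)}{G(a,a)}+G^a(i,j).\tag{9}$$

Here $G^a$ is the inverse of the balance matrix with row and column $a$ deleted, padded with zeros. Both $G$ and $G^a$ are non-negative, and $G(a,a)>0$. Also $G^a(i,j)=0$ unless $i$ and $j$ lie in the same component of the tree with $a$ removed.

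Fix a reach $P$. Eliminating the outside sections, leaf by leaf, leaves a tridiagonal matrix with the same sign conditions. Hence the submatrices $G_1[P]$ and $G_2[P]$ are TN.

Let $i,j\in P$, and consider the sum $a_{ij}=\sum_hG_2(i,h)R_{hh}G_1(h,j)$. If $h$ lies outside $P$ and is joined to it through the gate $a$, then (9) makes the term for $h$ a non-negative multiple of $G_2(i,a)G_1(a,j)$. The multiplier does not depend on $i$ or $j$. Thus

$$A[P]=G_2[P]\,R'\,G_1[P]$$

for a positive diagonal matrix $R'$.

Next let $j$ lie outside $P$, joined to it through $a$. Apply (9) to $G_1(h,j)$. In the terms containing $G_1^a(h,j)$, apply it also to $G_2(i,h)$. We obtain

$$a_{ij}=\xi\,a_{ia}+\xi'\,G_2(i,a)\qquad(i\in P),\tag{10}$$

with $\xi,\xi'\ge0$ independent of $i$. In physical terms, an outside polluter acts on the reach as a BOD load and a DO deficit, both entering at the gate.

Introduce two fictitious polluters at each gate, whose columns on that reach are the two in (10). Their total number is $r\le6(\ell-2)$. On a given reach, the columns of the real and fictitious polluters are positive multiples of columns of

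$$G_2[P]\cdot\big[\,e_{\rm first},\ R'G_1[P],\ e_{\rm last}\,\big],$$

and this matrix is TN. Order them accordingly, and assemble the reaches into a block diagonal TN matrix $N$. By (10) there is a matrix $V\ge0$ with $r$ rows such that

$$Hz=N(z,Vz)\qquad\text{for all }z.$$

*Step 2: Recombining the trades.* Put $\theta=1+1/q$ and $w=Vz$. Apply the Decomposition Theorem, with $d=1$, to $N$ and $(z,w)$. It gives vectors $(v^t,w^t)$ with at most $2q+1$ non-zero entries each.

Add vectors with a single positive entry, which do no harm, until the sum of the family is exactly $\theta(z,w)^+-(z,w)^-$. Then

$$\sum_t(Vv^t-w^t)=(\theta-1)(Vz^+-w^+)\ge0 .$$

The vector of ones therefore lies in the cone

$$\Big\{\mu\ge0:\ \sum_t\mu_t(Vv^t-w^t)\ge0\Big\}.$$

Write it as a sum of extreme vectors $\mu$. Apart from non-negativity, the cone has only $r$ constraints, so each $\mu$ has at most $r+1$ non-zero entries.

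For each $\mu$ put $v=\sum_t\mu_tv^t$. This vector conforms to $z$ and has at most $(r+1)(2q+1)\le k$ non-zero entries. Since $N\ge0$,

$$Hv=N(v,Vv)\ge\sum_t\mu_tN(v^t,w^t).$$

The new family thus satisfies (ii) and (iii). The proof of part (a) of the Trading Theorem now applies without change. ∎

**Proof of (b):** Any tree $\Gamma$ can be used in the Graph Lemma. Provide one section for each vertex and one for each edge, and let $W$ be the adjacency matrix of this subdivided tree. Take $R=I$ and $M_1=M_2=I-\varepsilon W$. Then

$$A=I+2\varepsilon W+O(\varepsilon^2).$$

With polluters in the vertex sections, the rows of $H$ for the edge sections, divided by $2\varepsilon$, tend to $H_0$.

If $k\le\ell$, join one buyer to $\ell$ sellers. Then (8) holds for any value of the buyer.

If $k>\ell$, take a central buyer of value $\ell/2$ and attach $\ell$ paths to it. Each path has $L=\lceil k/\ell\rceil$ sellers and $L$ buyers in alternation, beginning with a seller. These buyers have value 1.

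Pairing each outer buyer with the seller just inside it proves (8) for sets that omit the center. Suppose that $X$ contains the center and $|X|+|\Gamma(X)|\le k$. At most $k/(2L)\le\ell/2$ paths have all their buyers in $X$. Each other path supplies an unpaired member of $\Gamma(X)$, namely the seller just inside its innermost omitted buyer. So (8) holds again.

The total value divided by the number of sellers is $1+1/(2L)\ge1+\ell/(4k)$. Let $\eta\to0$. ∎

## VI. A SMALL SCALE PROBLEM

Two-party trades already fail on the three-section estuary of [1, Table 5]. Place one polluter in each section and impose goals in sections 1 and 3. The unit costs in Table 2 are our own choice, and each $U_j$ is 3.

**TABLE 2. Data for the example (transfer coefficients multiplied by $10^6$)**

| | Polluter 1 | Polluter 2 | Polluter 3 | Goal |
|---|---|---|---|---|
| Section 1 | 10.96 | 5.328 | 2.214 | 5.328 |
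| Section 3 | 8.421 | 9.431 | 9.108 | 9.431 |
| Unit cost | 90 | 100 | 42 | |

The plan $x=(0,1,0)$ meets both goals exactly and costs 100. Only polluter 2 can be a buyer.

To replace one unit of its treatment, polluter 1 must remove $9.431/8.421$ units, at a cost of 100.8. Polluter 3 must remove $5.328/2.214$ units, at a cost of 101.1. The plan is therefore 2-stable.

Acting together, the three can move to $(0.341,\,0,\,0.721)$, which meets both goals and costs 60.97. The upstream seller mainly protects the upstream goal, and the downstream seller mainly protects the downstream goal.

## VII. APPLICATION TO THE DELAWARE ESTUARY

For a standard of 3 mg/l, the least annual cost of treatment at the polluter is reported in [1] as 4.115 million dollars. We assume that the transfer matrix used there comes from a model of the form (4) with our sign conditions. We have not tested its printed entries.

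The cost curves in [1, Table 9] are convex except for that of polluter 14. We replace this curve by its chord, which lowers it by less than 5,400 dollars a year. The Trading Theorem then gives the ceilings in Table 3.

**TABLE 3. Guarantees for stable plans on the Delaware**

| Parties allowed in a trade | Factor | Ceiling on annual cost (million dollars) |
|---|---|---|
| 3 | 2 | 8.23 |
| 5 | 3/2 | 6.18 |
| 7 | 4/3 | 5.49 |
| 9 | 5/4 | 5.15 |

For comparison, [1] lists uniform treatment at 8.153 million. Twelve sections have positive goals, so the classical count [7] guarantees the exact optimum with thirteen parties. The factors in Table 3 require fewer parties and would survive any refinement of the sections. They are worst case bounds, and actual trading may do better.

## VIII. ECONOMIC CONSIDERATIONS

The proof also relates trading to effluent charges. Suppose that the costs are piecewise linear and that $x$ is $k$-stable in the setting of the Trading Theorem. By (7), $S\le\theta E$ for every feasible $y$. Thus $x$ exactly minimizes the convex function

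$$K(y)+(\theta-1)\sum_j\big(K_j(y_j)-K_j(x_j)\big)^+,$$

in which the cost of all new treatment is multiplied by $\theta$.

Linear programming duality supplies section prices $\lambda\ge0$, vanishing wherever a goal is exceeded. The charge $(\lambda^TH)_j$ is at least the marginal cost of the last unit that polluter $j$ removes, and at most $\theta$ times the cost of its next unit, whenever those units exist. Small trades thus produce a plan that one system of charges supports to within the factor $\theta$.

Two assumptions cannot be dropped.

1. **Fixed proportions.** Take $k+1$ sections with $A=I$, and forbid any increase of load in the first $k$. Polluter 0, in section 1, removes one unit at unit cost $C$. For $1\le j\le k$, polluter $j$ discharges one unit into section $j$ and cannot treat. It owns only an unused pipe to section $j+1$, with unit cost 1. Any saving requires all $k+1$ polluters to move. The plan is therefore $k$-stable at cost $C$, however large $C$ is, while the least cost is at most $k$.

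2. **Convexity.** In a single section, let $n$ polluters each remove one unit at unit cost 1, just meeting the goal. Let an idle plant of capacity $n$ have the concave cost $k\min(t,1)$ for removing $t$ units. No $k$-party trade is profitable. The plan costs $n$, while the least cost is at most $k$.

These are the two features through which by-pass piping and regional plants enter the model of [1]. Small trades carry a guarantee for allocating convex treatment among fixed outfalls, but they carry none for choosing the pipes and plants.

## APPENDIX A (Nomenclature)

| Symbol | Meaning |
|---|---|
| $m,\ n$ | numbers of sections and polluters |
| $d$ | largest number of outfalls of a polluter |
| $k$ | largest number of parties to a trade |
| $\ell$ | number of ends of the estuary |
| $A$ | transfer matrix from section loads to DO deficits |
| $H$ | DO gains per unit of treatment, by polluter |
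| $c$ | required DO gains |
| $K,\ K^*$ | total cost and least total cost |
| $q,\ \theta$ | window length and cost factor |

## APPENDIX B (References)

[1] Graves, G.W., Whinston, A.B., and Hatfield, G.B., *Mathematical Programming for Regional Water Quality Management*, Federal Water Quality Administration, Report 16110 FPX 08/70, 1970.

[2] Montgomery, W.D., "Markets in Licenses and Efficient Pollution Control Programs", *J. Economic Theory*, Vol. 5, 1972.

[3] Krupnick, A.J., Oates, W.E., and Van De Verg, E., "On Marketable Air-Pollution Permits: The Case for a System of Pollution Offsets", *J. Environmental Economics and Management*, Vol. 10, 1983.

[4] Atkinson, S., and Tietenberg, T., "Market Failure in Incentive-Based Regulation: The Case of Emissions Trading", *J. Environmental Economics and Management*, Vol. 21, 1991.

[5] Hung, M.-F., and Shaw, D., "A Trading-Ratio System for Trading Water Pollution Discharge Permits", *J. Environmental Economics and Management*, Vol. 49, 2005.

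[6] Goldman, S.M., and Starr, R.M., "Pairwise, t-Wise, and Pareto Optimalities", *Econometrica*, Vol. 50, 1982.

[7] Rockafellar, R.T., *Network Flows and Monotropic Optimization*, Wiley, 1984.

[8] Thomann, R.V., "Mathematical Model for Dissolved Oxygen", *J. Sanitary Engineering Division, ASCE*, Vol. 89, No. SA5, 1963.

[9] Gantmacher, F.R., and Krein, M.G., *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition, AMS Chelsea, 2002.

[10] Fallat, S.M., and Vishwakarma, P.K., "Inequalities for Totally Nonnegative Matrices: Gantmacher–Krein, Karlin, and Laplace", arXiv:2305.16485, 2023.

[11] Hochbaum, D.S., and Maass, W., "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI", *J. ACM*, Vol. 32, 1985.

[12] Hurkens, C.A.J., and Schrijver, A., "On the Size of Systems of Sets Every t of Which Have an SDR, with an Application to the Worst-Case Ratio of Heuristics for Packing Problems", *SIAM J. Discrete Mathematics*, Vol. 2, 1989.

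[13] Fallat, S.M., and Johnson, C.R., *Totally Nonnegative Matrices*, Princeton University Press, 2011.

[14] Erdős, P., and Sachs, H., "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl", *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, Vol. 12, 1963.
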